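# On Multiuser Gain and the Degrees of Freedom of the Time-Invariant Gaussian Interfering Multiple Access Channel with Local Channel Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two interfering cells, signal-scale alignment yields multiuser gain although no user needs to know the gains of users in the other cell. We determine, up to a polylogarithmic factor, how far such local knowledge reaches in $G$ cells of $K$ users. The channel is real or complex, single-antenna, time-invariant and frequency-flat, with independent gains that are uniform on $1<|h|\le 2$. Within each cell, the users pool their outgoing gains in groups of size $q$. We show that the sum degrees of freedom lie between $\frac12\min\{G,q\}$ and $\min\{G,Cq\log^6(GK)\}$, where $C$ is an absolute constant. The upper bound holds for arbitrary codes, including lattice codes and real interference alignment. In particular, the time-invariant $G$-user interference channel has $O(\log^6G)$ degrees of freedom if each transmitter knows only its own gains. The main tool is a sum-product theorem for differential entropy with constants that do not depend on the block length.

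## I. Introduction

Interference alignment allows the degrees of freedom (DoF) of a wireless network to grow linearly with its size [2]. Cellular networks can gain further, because the users of one cell may overlap at a foreign base station and still be separable at their own. Suh and Tse [3] obtained this multiuser gain from frequency diversity.

Single-antenna, time-invariant, frequency-flat channels have no such diversity, but they permit alignment in the signal scale. Motahari *et al.* [4] showed that the real uplink with $G$ cells of $K$ users has $GK/(K+1)$ DoF for almost all gains. Building on Niesen and Maddah-Ali [5], Fritschek and Wunder [1] approximated the sum capacity of the symmetric two-cell, two-user Gaussian interfering multiple access channel (G-IMAC) within a constant gap, outside an outage set.

These results make very different demands on channel knowledge. In [1], a user needs only a cross gain from its own cell. In [4], every constellation is built from the cross gains of the whole network. Exchanging gains between cells is a recognized obstacle to alignment [6]. Opportunistic schemes avoid the exchange, but need a number of users that grows with the SNR [7]. This raises the question whether the local construction of [1] has a counterpart for many cells.

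Existing converse techniques do not answer it. The bounds in [8], [9] apply to vector-space schemes and therefore miss signal-scale alignment. The aligned image sets method [10] covers all codes, but needs the unknown gains to have a bounded joint density over time. A gain that never changes has no such density. Static uncertainty can even be harmless: an interference channel whose gains take one of finitely many generic values keeps its full DoF [11].

### A. Contributions

For gains that are independent and uniform on $1<|h|\le2$, we prove that pooling knowledge among $q$ users of a cell yields $\min\{G,q\}$ DoF, up to a factor $O(\log^6(GK))$. To our knowledge, no bound sublinear in $G$ was known for arbitrary codes on time-invariant channels with local knowledge, even for $K=q=1$.

The converse rests on an approximation theorem. It replaces an arbitrary additive noise by one that absorbs all of its own dilates, and thus has no arithmetic structure left to exploit. This is related to Bourgain's discretized ring theorem [12] and Hochman's inverse theorem [13]. Those results concern a fixed dimension, whereas a converse has to be uniform in the block length. The linear-algebra analogue of our theorem is the comparison of commutative and noncommutative rank [17].

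The proof uses the entropy sumset calculus and the Balog–Szemerédi–Gowers argument of [15], [16]. The idea of minimizing a penalized entropy distance comes from Gowers, Green, Manners and Tao [14]. We combine these with random rotations of independent copies and with Strassen's matrix multiplication algorithm [18]. The lower bounds adapt known alignment constructions and are included to show how tight the converse is.

### B. Organization

Section II gives the model and Section III the results. Section IV contains the achievable schemes. The approximation theorem is proved in Section V and applied to the G-IMAC in Section VI. Two lemmas are proved in the appendices.

## II. System Model

### A. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, the block length is $n$, and $\nu$ is the real dimension of $\mathbb F^n$. Logarithms are binary, $C$ denotes absolute constants, and $Z$ is standard Gaussian noise in $\mathbb F^n$.

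A *signal* is a random vector in $\mathbb F^n$ of finite second moment, together with side information. All entropies and mutual informations are conditioned on the side information. A signal without side information is *plain*, and a signal of finite differential entropy is a *noise*. We write $(A\mid\Gamma)$ for $A$ with $\Gamma$ added to its side information. We say that $U$ *contains* $T$ if $U=T+U'$ with independent summands.

For a signal $A$ and a noise $U$, let
$$[A:U]:=h(A+U)-h(U)=I(A;A+U).$$
The symbols in a bracket stand for independent copies, with independent side information. The following rules come from the chain rule and data processing:
$$[A:U+V]\le[A:U],\qquad [A+B:U]=[B:U]+[A:U+B],\tag{1}$$
$$[A:U]\le[A:T]+[T:U],\tag{2}$$
$$[(x+y)A:U+V]\le[xA:U]+[yA:V],\qquad[cA:cU]=[A:U]\quad(c\ne0),\tag{3}$$
$$[(A\mid\Gamma):U]\le[A:U]\le[(A\mid\Gamma):U]+I(A;\Gamma).\tag{4}$$
By (1), the bracket is monotone and subadditive in its first argument. Given $A+T$, the vector $A$ is a translate of $-T$. Hence
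$$[c(A\mid A+T):U]\le[-cT:U].\tag{5}$$

The *defect* of a plain noise is
$$\kappa(T):=\sup_{|c|\le1}[cT:T].$$
For a general noise, $\kappa$ denotes the average defect of its conditional laws. Gaussian noise has defect at most $n$, whatever its covariance. Since $h(cX)=h(X)+\nu\log|c|$, a plain noise satisfies
$$[cT:T]\le\kappa(T)+\nu\log^+|c|\qquad\text{for all }c\in\mathbb F.\tag{6}$$

### B. The Gaussian Interfering Multiple Access Channel

There are $G\ge2$ cells. Cell $j$ has a set $\mathcal K_j$ of $K$ users, and $N:=GK$. Base station $j$ decodes the independent messages of its users from
$$Y_j=\sum_{k=1}^N h_{jk}X_k+Z_j\in\mathbb F^n,\qquad \mathbb E\|X_k\|^2\le nP.$$
The gains are drawn once and then stay fixed. They are independent, with the uniform law $\mu$ on $\{h\in\mathbb F:1<|h|\le2\}$. In the real case these are the fine gains of [1], with random signs and equal coarse gains.

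### C. Local Channel Knowledge

Let $q$ divide $K$, and split every cell into groups of $q$ users. An encoder knows exactly all gains from the users of its group to all $G$ base stations. It knows no other gains. The base stations know everything.

Let $C_\delta(P)$ be the supremum of the sum rates achievable for all large $n$ with error probability at most $\delta$. The error probability is averaged over the gains, so an outage set is allowed. With $\lambda:=\frac\nu2\log P$, the sum DoF are
$$d_q(G,K):=\lim_{\delta\to0}\ \limsup_{P\to\infty}\frac{C_\delta(P)}{\lambda/n}.$$

## III. Main Results

### A. Degrees of Freedom of the G-IMAC with Local Knowledge

**Theorem 1.** *In the real or complex model of Section II,*
$$\frac{Gq}{G+q-1}\ \le\ d_q(G,K)\ \le\ \min\{G,\ Cq\log^6(GK)\}.$$
*In the complex model, moreover, $d_1(G,K)\ge\frac14\min\{G,\lfloor\log 2K\rfloor\}$.*

The left side is at least $\frac12\min\{G,q\}$, so the two bounds differ by a polylogarithmic factor. The last statement shows that, over $\mathbb C$, this factor cannot be replaced by a constant. We prove the upper bound for the sum of the mutual informations, so it also covers rates that adapt to the gains.

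If $K$ is polynomial in $G$, a constant number of DoF per cell thus requires groups of size $\Omega(G/\log^6G)$. Groups of size $G$ suffice.

### B. Approximation by Noise of Small Defect

**Theorem 2.** *There are integers $M_s$ and numbers $\Lambda_s=Cs\log s$, for $s\ge2$, with the following property. Let $B$ be a noise in $\mathbb F^n$ that contains $Z$ and satisfies $[B:Z]\le L$. Then there is a plain noise $T$ containing $Z$, with $\kappa(T)\le Cn$, such that for all $s\ge2$ and $0<\eta\le1$:*

*(a) If $A$ is a signal with $[g_1A_1+\dots+g_{M_s}A_{M_s}:Z]\le L$ for all unit vectors $g$, where the $A_i$ are independent copies of $A$, then*
$$[A:T]\le\Lambda_s\sup_{|c|\le\eta}[cA:B+T]+C2^{-s}L+O_{s,\eta}(n).$$

*(b) If $U$ is a noise containing $Z$, then*
$$[T:U]\le\Lambda_s\sup_{|c|\le\eta}[cB:U]+C2^{-s}L+O_{s,\eta}(n).$$

For signals of power $P$, the hypotheses involving $L$ hold with $L=\frac\nu2\log(1+P)$. Part (a) says that $T$ hides a signal if $B$ hides all its dilates. Part (b) says that a noise hides $T$ if it hides all dilates of $B$. The error $2^{-s}L$ is exponentially small at a cost that is nearly linear in $s$. This is the source of the logarithms in Theorem 1.

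## IV. Achievable Schemes

### A. Alignment within a Group

We apply real interference alignment [4] to each cell separately. One group per cell is active. It has $e=q(G-1)$ cross gains. Let $\mathcal M$ be the set of monomials in these gains with all exponents in $\{1,\dots,D\}$. User $k$ of the group sends
$$\frac{c\sqrt P}{Q}\sum_{m\in\mathcal M}u_{k,m}\,m,\qquad u_{k,m}\in\{-Q,\dots,Q\},$$
where $c$ enforces the power constraint.

A base station receives an integer combination of at most $S=(q+G-1)(D+1)^e$ distinct monomials, with coefficients of size at most $qQ$. Every desired symbol has a monomial of its own, which contains a direct gain.

We use the following result, from [19] over $\mathbb R$ and from [20] over $\mathbb C$. For $S$ distinct monomials $m_i$, almost all gains and every $\epsilon>0$, there is $c'>0$ such that
$$\Big|\sum_i a_im_i\Big|\ge c'\|a\|_\infty^{\,1-Sn/\nu-\epsilon}\qquad\text{for all }a\in\mathbb Z^S\setminus\{0\}.$$
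Take $Q=\lfloor P^{\nu/(2nS)-\epsilon'}\rfloor$ with a small $\epsilon'>0$. The minimum distance then tends to infinity for almost all gains. With outer codes, every symbol carries arbitrarily close to $1/S$ DoF, and the outage probability vanishes. The total is $GqD^e/S$, which tends to $Gq/(G+q-1)$ as $D\to\infty$.

### B. Alignment without Pooling in the Complex Model

This scheme combines monomial signatures [2] with asymmetric complex signalling [21]. Activate $g=\min\{G,\lfloor\log2K\rfloor\}$ cells with $2^{g-1}$ users each. User $k$ sets $z_{jk}=\bar h_{jk}/h_{jk}$ for a foreign active cell $j$, and $z_{jk}=-\bar h_{jk}/h_{jk}$ for its own cell.

For $a\in\{0,1\}^g$, let $z_k^a=\prod_jz_{jk}^{a_j}$. The user sends $u_kz_k^a$ in slot $(a,+)$ and the conjugate of this in slot $(a,-)$. If $a_j=0$, then
$$\overline{Y_j(a,-)}-Y_j(a+e_j,+)=2\sum_{k\in\mathcal K_j}\bar h_{jk}z_k^au_k+\text{noise}.$$
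These are $2^{g-1}$ equations in $2^{g-1}$ symbols. The determinant of $(z_k^a)$ is a polynomial in independent uniform phases. It is not identically zero, since suitable values $z_{ik}=\pm1$ give a Hadamard matrix. So the system is almost surely invertible. There are $2^{g+1}$ slots, and each active cell obtains $1/4$ DoF. ∎

## V. Analysis of the Approximation

In this section we prove Theorem 2.

### A. Rotations of Independent Copies

Take $M$ independent copies of a noise $A$ and mix them with a Haar-distributed orthogonal or unitary $M\times M$ matrix. The matrix is side information. Call the results $Y_1,\dots,Y_M$. The *rows* of $A$ are the noises $R_j=(Y_j\mid Y_1,\dots,Y_{j-1})$, with entropies $h_j=h(R_j)$. These entropies sum to $Mh(A)$.

**Lemma 1.** *We have $h_j\ge h_{j+1}$ and $\kappa(R_{j+1})\le C(h_j-h_{j+1}+n)$.*

**Lemma 2.** *There is an absolute constant $M$ such that every plain noise $T$ has a row with $\kappa(R_j)\le\frac12\kappa(T)+Cn$.*

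The proofs are in the appendices. For a plain noise $T$ and any fixed rotation, (1) gives $[Y_j:T]\le M\kappa(T)$. So every $Y_j$ has entropy at most $h(T)+M\kappa(T)$. Since the joint entropy is $Mh(T)$,
$$h(T)-M^2\kappa(T)\le h(Y_j\mid\text{any other }Y_i)\le h(T)+M\kappa(T).\tag{7}$$

### B. Choice of $T$

Define
$$\Delta(T,B):=[T:B]+[B:T]=2h(T+B)-h(T)-h(B).$$
It is nonnegative and satisfies the triangle inequality by (2). Put $C_0=8M^2$, with $M$ from Lemma 2. Let $T$ minimize $\Delta(T,B)+C_0\kappa(T)$ over all plain noises, to within $1$.

Let $R_j$ be the row of $T$ given by Lemma 2. Then $\Delta(R_j,T)=2[R_j:T]+h(T)-h_j\le3M^2\kappa(T)$. Comparing $T$ with the conditional laws of $R_j$ and averaging gives
$$C_0\kappa(T)\le3M^2\kappa(T)+\tfrac12C_0\kappa(T)+Cn.$$
Hence $\kappa(T)\le Cn$.

The same comparison with an arbitrary noise $R$ gives
$$h(R)-h(T)\le2\big(h(R+B)-h(T+B)\big)+C_0\kappa(R)+1.\tag{8}$$
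Comparison with $Z$ gives $\Delta(T,B)\le L+Cn$, and therefore
$$\Delta(T,Z)\le2L+Cn.\tag{9}$$

We first prove (a) and (b) for this $T$ and $\eta=1$. For the rest of the section, $O(n)$ may depend on $s$ and on the number $M$ of copies.

### C. Geometric Decay of the Row Entropies

The two parts are treated in parallel, with the following definitions.

| | noise to be rotated | $H$ | $\chi$ | $H_j$ |
|---|---|---|---|---|
| (a) | $A+T$ | $[A:T]$ | $\sup_{\lvert c\rvert\le1}[cA:B+T]$ | $h_j-h(T)$ |
| (b) | $(U\mid U+T)$ | $[T:U]$ | $\sup_{\lvert c\rvert\le1}[cB:U]$ | $h(T)-h_{M+1-j}$ |

In both cases $H_1\ge\dots\ge H_M$ and $\sum_jH_j=MH$. We claim that
$$H_{j+1}\le2M\chi+C(H_j-H_{j+1})+O(n).\tag{10}$$

In case (a), rules (1) and (4) show that every row satisfies
$$h(R+B)\le h(R+B+T)\le h(B+T)+M\chi+O(n).$$
Inserting $R=R_{j+1}$ in (8) and using Lemma 1 proves (10).

In case (b), let $B'=(B\mid B+T)$. Revealing $B+T$ lowers $h(R+B)$ by at most $[B:T]$. Thus
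$$h(R+B)-h(T+B)\le h(R)-h(T)+[B':R],$$
and (8) becomes
$$h(T)-h(R)\le2[B':R]+C_0\kappa(R)+1.$$
Suppose that the row $R$ has coefficients $g_1,\dots,g_M$. Adding $\bar g_iB'$ to the $i$-th copy, for every $i$, adds $B'$ to this row and changes no other row. Therefore
$$[B':R]\le\sum_i\mathbb E\,[\bar g_iB':(U\mid U+T)].$$
Observing $y+U$ and $U+T$ is the same as observing $y+U$ and $y-T$. By (4) and (5), each summand is thus at most $\chi+\kappa(T)$. Taking $R=R_{M+1-j}$ and using Lemma 1 bounds $H_j$ by the right side of (10). This proves the claim.

Iterating (10) gives, for an absolute constant $\theta<1$,
$$H_{J+1}\le2M\chi+\theta^JH_1+O(n).\tag{11}$$

We also need the bound
$$H_1\le3L+O(n)\qquad\text{for }M=M_s,\tag{12}$$
where $M_s$ is fixed below. In case (a), $H_1\le L+[Z:T]+O(n)$ by (2) and the hypothesis. In case (b), let $T^*$ and $U^*$ be the last rows of $T$ and $U$ under the same rotation. Then $h_M=h(T^*)-[T^*:U^*]$. The noise $U^*$ contains $Z$, so (2) and (7) give $H_1\le[T:Z]+O(n)$. In both cases (12) follows from (9).

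### D. Doubling the Number of Copies

For a subspace $S\subseteq\mathbb F^M$, let $\phi(S)$ be the joint entropy of the coordinates of the $M$ copies in an orthonormal basis of $S$. Define
$$E(S)=\begin{cases}\phi(S)-h(T)\dim S&\text{in case (a)},\\ h(T)\dim S-\phi(\mathbb F^M)+\phi(S^\perp)&\text{in case (b)}.\end{cases}$$
This function has four properties.

1. It is submodular on orthogonal sums, because conditioning reduces entropy.
2. It is monotone up to $O(n)$. In case (a), condition on the copies of $A$ and use the left side of (7). In case (b), the copies are translates of conditioned copies of $-T$, and the right side of (7) applies.
3. It is additive over disjoint sets of copies, and $E(\mathbb F^M)=MH$.
4. For a uniformly random subspace $S_j$ of dimension $j$, we have $\mathbb E\,E(S_j)=H_1+\dots+H_j$.

Write $E(v\mid S)=E(S+\mathbb Fv)-E(S)$. Suppose that $\dim S^\perp\ge2$, that $v\in S^\perp$ is any unit vector, and that $g$ is uniform on the unit sphere of $S^\perp$. Then
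$$E(v\mid S)\le2\,\mathbb E\,E(g\mid S)+O(n).\tag{13}$$

To see this, let $g'=g-2\langle g,v\rangle v$. This reflected vector is also uniform, and the plane $\Pi$ spanned by $g,g'$ contains $v$. In an orthonormal basis of $\Pi$, the pair has a determinant of modulus
$$\omega=2|\langle g,v\rangle|\sqrt{1-|\langle g,v\rangle|^2}.$$
Subadditivity of entropy gives
$$E(S+\Pi)-E(S)\le E(g\mid S)+E(g'\mid S)+\nu\log(1/\omega).$$
In case (a), it is applied to the coordinates along $g$ and $g'$, given those in $S$. In case (b), it is applied to the coordinates along their unit normals in $\Pi$, given those in $(S+\Pi)^\perp$. Since $\mathbb E\log(1/\omega)<\infty$, property 2 yields (13).

Let $J\ge2$ and $M\ge2J$, and put $\gamma=2\chi+\theta^JH$. Property 2 gives $H_1\le MH+O(n)$, so $H_{J+1}\le M\gamma+O(n)$ by (11). Given any subspace $S$, extend $S_J$ to $S_J+S$ by at most $\dim S$ orthonormal vectors. Properties 1 and 2 and inequality (13) give
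$$E(S)\le\mathbb E\,E(S_J)+2M\gamma\dim S+O(n).\tag{14}$$

Put $e(M)=\mathbb E\,E(S_J)/M$. For $M=2J$ and $S=\mathbb F^M$, inequality (14) reads
$$H\le e(2J)+4J\gamma+O(n).$$
Next use $2M$ copies, and let $S$ be the direct sum of random $J$-dimensional subspaces of the two halves. Then
$$e(M)\le e(2M)+4J\gamma+O(n).$$
After $s$ doublings we reach $M_s:=2^{s+1}J$, where (12) gives $e(M_s)\le3\cdot2^{-s-1}L+O(n)$. Altogether,
$$H\le4J(s+1)(2\chi+\theta^JH)+3\cdot2^{-s-1}L+O(n).$$
Choose $J=\lceil C\log s\rceil$ such that $4J(s+1)\theta^J\le\frac12$. This proves (a) and (b) for $\eta=1$.

For general $\eta$, apply these results to $\eta A$ and $U/\eta$. By (2), (3) and (6), undoing the scaling costs $[T:\eta T]=O_\eta(n)$. Finally, replace $T$ by $T+Z$. Since $B$ and $U$ contain $Z$, this adds only terms of order $n$ to the bounds and to the defect. ∎

## VI. Transfer to the G-IMAC

We now prove the upper bound of Theorem 1. The bound $G$ is immediate. Fix a code, and regard $X_k$ as a signal whose side information is the gains of its group. By Fano's inequality, it suffices to show
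$$\sum_jI(X_{\mathcal K_j};Y_j)\le Cq\,\lambda\log^6N+o(\lambda).\tag{15}$$
In this section, $O(n)$ may depend on $G$ and $K$. The symbol $o(\lambda)$ refers to $P\to\infty$ with $G,K$ fixed, uniformly in $n$ and in the code. Set
$$s=\lceil3\log N\rceil,\quad\Lambda=\Lambda_s,\quad r=\lceil8\Lambda s\rceil,\quad b=\lceil8\Lambda(r+1)\rceil,\quad u=C_1q\Lambda r\log^2G,$$
where $C_1$ is a large absolute constant. We may assume $G\ge2b$, since otherwise the bound $G$ implies (15).

The proof has three parts. A genie first confines all signals to a common noise $W$ of small defect. We then show that, as long as the interference does not fill $W$, users with local knowledge must add to it. Finally, we switch the users on gradually and find that the unfilled part decays exponentially.

### A. The Genie

Among the plain noises containing $Z$, let $W$ minimize
$$h(W)+\frac1u\sum_k[X_k:W]+\sqrt{\log P}\ \kappa(W)$$
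to within $1$. Comparison with white Gaussian noise of power $P$ gives
$$h(W)-h(Z)\le\lambda+o(\lambda),\qquad\sum_k[X_k:W]\le u\lambda+o(\lambda),\qquad\kappa(W)=o(\lambda).\tag{16}$$
In particular, $[W:Z]\le\lambda+o(\lambda)$.

The genie reveals $\Gamma_k=X_k+W_k$ for all $k$, where the $W_k$ are independent copies of $W$. Let $X_k'=(X_k\mid\Gamma_k)$. Suppose that $T$ is plain, contains $Z$ and has defect $O(n)$. By (4), $[X_k:T]\le[X_k:W]+[X_k':T]$. The minimality of $W$ therefore gives
$$h(W)-h(T)\le\frac1u\sum_k[X_k':T]+o(\lambda).\tag{17}$$

### B. The Effect of Local Knowledge

**Lemma 3.** *Let $T_-$ be a plain noise that contains $Z$ and has defect $O(n)$. Let $V_1,\dots,V_G$ be noises containing $T_-$, and put*
$$\ell_m=\sum_{k\notin\mathcal K_m}[h_{mk}X_k':V_m],\qquad\ell=\frac1G\sum_m\ell_m.$$
*For every integer $1\le t\le G/(2b)$ there is a plain noise $T$ containing $Z$, with $\kappa(T)\le Cn$, such that*
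$$\frac1G\sum_m[T:V_m]\le\frac{C\Lambda}{t}[W:T_-]+\frac{C\lambda}{N^3}+o(\lambda),\tag{18}$$
$$[W:T]\le\frac{Crt}{u}\,\ell+\frac{C\lambda}{N^2}+o(\lambda).\tag{19}$$

*Proof.* For a set $J$ of base stations and a vector $y$, let
$$O_J(y)=(c_my+V_m)_{m\in J}.$$
These observations use fresh copies of the $V_m$ and known independent gains $c_m$, whose law is specified at each use.

Let $\mu'$ be uniform on $1+2\eta\le|c|\le2-2\eta$. Fix $\eta\le\frac18$ so small that, for $|x-1|\le\eta$ and $c\sim\mu'$, the density of $xc$ is at most $2^{1/G}$ times that of $\mu$.

*Step 1: choosing blocks of base stations.* For $|J|=t$ and gains drawn from $\mu'$, let
$$B_J=(W\mid O_J(W)),\qquad\rho(J)=\frac1G\sum_m\mathbb E_{x\sim\mu'}[xB_J:V_m].$$
Revealing $W+T_-$ first and using (5) and (6) gives
$$I(W;O_J(W))\le[W:T_-]+O(n).$$
Along a uniformly random sequence of distinct base stations, the expected information added by successive observations is nonincreasing. So the $t$-th increment is at most $[W:T_-]/t+O(n)$.

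This increment bounds $\mathbb E\rho(J)$ for a uniformly random $J$. Indeed, for each $m$ we may keep only the observations of $t-1$ random elements of $J\setminus\{m\}$, which can only increase the bracket.

Draw $2b$ disjoint $t$-sets $J_1,J_1',\dots,J_b,J_b'$ at random, and call $J_i\cup J_i'$ block $i$. By Markov's inequality, we can fix an outcome with
$$\frac1{2b}\sum_i\big(\rho(J_i)+\rho(J_i')\big)\le\frac3t[W:T_-]+O(n),\qquad\sum_{m\text{ in a block}}\ell_m\le6bt\ell.\tag{20}$$

*Step 2: constructing $T$.* Let $i$ be a uniform block index, treated as side information. Let $W_1,W_2$ be independent copies of $W$. With gains from $\mu'$, define
$$B=\big(W_1\mid W_1-W_2,\ O_{J_i}(W_1),\ O_{J_i'}(W_2)\big).$$
Let $S=B-\tilde B+Z$, where $\tilde B$ is an independent copy of $B$. Apply Theorem 2 to $S$ with $L=3\lambda$, and call the result $T$.

For $|c|\le\eta$, write $c=x_1+x_2$, where $x_1$ is uniform on the ball of radius $\frac18$ around $\frac32$. Both summands have density at most $C$ times that of $\mu'$. Given $W_1-W_2$, the vector $cW_1$ is a translate of $x_1W_1+x_2W_2$. Dropping this conditioning gives
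$$[cB:V_m]\le\frac Cb\sum_i\mathbb E_{x\sim\mu'}\big([xB_{J_i}:V_m]+[xB_{J_i'}:V_m]\big).$$
Together with (1), (20) and Theorem 2(b), this proves (18).

We also have $[cS:W]=o(\lambda)$ by (16). Apply Theorem 2(b) with $U=W$ and an arbitrarily large value in place of $s$. This gives
$$[T:W]=o(\lambda).\tag{21}$$

*Step 3: the information in a block.* Let $A$ be $W$ with any side information. Put
$$\alpha_i(A)=I\big(A+T;\ O_{J_i\cup J_i'}(A)\big),$$
now with gains from $\mu$. Then $0\le\alpha_i(A)\le[A:T]$. We claim that
$$[A:T]\le\frac{4\Lambda}b\sum_i\alpha_i(A)+\frac{C\lambda}{N^3}+o(\lambda).\tag{22}$$

By (2) and (16), $A$ satisfies the hypothesis of Theorem 2(a) for large $P$. Subtracting a second copy of $T$ from the noise costs $O(n)$. So, for $|c|\le\eta$, rule (3) gives
$$[cA:S+T]\le[(1+c)A:B+T]+[A:B+T]+O(n).$$
It remains to show that $[xA:B+T]\le\frac2b\sum_i\alpha_i(A)+o(\lambda)$ whenever $|x-1|\le\eta$.

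Put $y=xA+\tilde T$, where $\tilde T$ is a copy of $T$. Observing $y+B$ with its side information amounts to observing $y+W_1$, $y+W_2$ and $O:=O_{J_i\cup J_i'}(y)$ with gains $-c_m\sim\mu'$. By (16) and (21), the first two observations contribute $o(\lambda)$. For the third,
$$I(A;O)\le I(A+T;O)+I(A;y\mid A+T).$$
The last term is $O(n)$ by (5) and (6). Removing $\tilde T$ from $O$ can only increase the first term on the right. What remains is $\alpha_i(A)$ with the gains $-xc_m$. Their joint density is at most twice that of independent gains from $\mu$. This proves (22).

*Step 4: confining the users.* Fix a user $k$. Draw $r$ distinct blocks at random among those that do not contain its own base station. Let $A_j$ be $W$ conditioned on its observations through the first $j$ of these blocks, with gains from $\mu$. Put $\psi_j=[A_j:T]$.

The decrease $\psi_j-\psi_{j+1}$ is the mean of $\alpha_i(A_j)$ over the available blocks. At most $r+1\le b/(8\Lambda)$ blocks are unavailable. Applying (22) for each choice of the earlier blocks gives
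$$\psi_{j+1}\le\Big(1-\frac1{8\Lambda}\Big)\psi_j+\frac{C\lambda}{\Lambda N^3}+o(\lambda).$$
Since $\psi_0\le\lambda+o(\lambda)$, it follows that $\psi_r\le C\lambda/N^3+o(\lambda)$.

Let $J$ be the union of the $r$ blocks. We now observe $X_k'$ through $J$ with its *actual* gains $c_m=h_{mk}$, and we also observe $O_0=X_k'-W$. Then
$$[X_k':T]\le I\big(X_k';O_0,O_J(X_k')\big)+h\big(X_k'+T\mid O_0,O_J(X_k')\big)-h(T).$$
By (5), the first term is at most $\kappa(W)+\sum_{m\in J}[h_{mk}X_k':V_m]$.

In the second term, $O_0$ is known, so we may replace $X_k'$ by $W$ in both places. We then drop all conditioning except $O_J(W)$, its gains and the side information of the $V_m$. The code of user $k$ no longer appears, and the gains are independent with law $\mu$. The last two terms therefore average to at most $\psi_r$.

Each block is drawn with probability at most $2r/b$. Summing over $k$ and using (20), we get
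$$\sum_k[X_k':T]\le12\,rt\ell+C\lambda/N^2+o(\lambda).$$
Since $[W:T]=h(W)-h(T)+[T:W]$, inequalities (17) and (21) now give (19). ∎

### C. Upper Bound

Activate each group independently with probability $p$, and treat the set of active groups as side information. Define
$$U_m(p)=Z+\sum_{\text{active }k\notin\mathcal K_m}h_{mk}X_k',\qquad g(p)=h(W)-\frac1G\sum_mh\big(U_m(p)\big),$$
$$\ell(p)=\frac1G\sum_m\sum_{k\notin\mathcal K_m}[h_{mk}X_k':U_m(p)].$$

The entropy $h(U_m(p))$ is a polynomial in $p$. Its derivative is a sum over the foreign groups. Each term is the bracket of the contribution of one group against the rest of $U_m(p)$. Here we use that *different groups are independent, together with their side information*.

By (1), such a term is at least $[h_{mk}X_k':U_m(p)]$ for each of the $q$ members $k$ of the group. Hence
$$\ell(p)\le-q\,g'(p).\tag{23}$$

Fix $p$. Let $t_1$ be the largest power of two not exceeding $G/(2b)$, and let $t_{i+1}=t_i/2$, down to $t_I=1$. Then $I\le\log G$. Starting from $T_0=Z$, obtain $T_i$ from Lemma 3 with
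$$t=t_i,\qquad T_-=T_{i-1},\qquad V_m=U_m(p)+T_1+\dots+T_{i-1}.$$
In every application, $\ell\le\ell(p)$ by (1). Rule (1) also gives
$$h(W)-h(U_m(p))\le[W:U_m(p)]\le\sum_{i=1}^I[T_i:U_m(p)+T_1+\dots+T_{i-1}]+[W:T_I].$$
Average over $m$ and apply (18). For $i=1$, use $[W:Z]\le\lambda+o(\lambda)$. For the other terms, use (19) and $t_{i-1}/t_i=2$. This yields
$$g(p)\le\frac{C\Lambda b}{G}\lambda+\frac{C\Lambda r\log G}{u}\,\ell(p)+o(\lambda).$$
By (23) and the choice of $u$,
$$g(p)\le\frac{C\Lambda b}G\lambda-\frac{g'(p)}{\ln G}+o(\lambda),$$
uniformly in $p$. Integrate this differential inequality over $[0,1]$. Since $g(0)\le\lambda+o(\lambda)$, we obtain
$$G\,g(1)\le(C\Lambda b+1)\lambda+o(\lambda).\tag{24}$$

Finally, give $\Gamma=(\Gamma_1,\dots,\Gamma_N)$ to every base station. By (5), (6) and (16),
$$h(Y_j\mid\Gamma)\le h(Y_j+W\mid\Gamma)\le h(W)+o(\lambda).$$
Therefore
$$I(X_{\mathcal K_j};Y_j)\le\sum_{k\in\mathcal K_j}[X_k:W]+h(W)-h\big(U_j(1)\big)+o(\lambda).$$
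Summing over $j$ and using (16) and (24) bounds the left side of (15) by $(u+C\Lambda b+1)\lambda+o(\lambda)$. We have $u=O(qs^5\log^2s)$ and $\Lambda b=O(s^4\log^3s)$. This proves (15) and completes the proof of Theorem 1. ∎

## VII. Conclusions

For independent gains that are uniform on $1<|h|\le2$, we have determined the sum DoF of the time-invariant G-IMAC with local channel knowledge, up to a factor $O(\log^6(GK))$. Within this factor, the DoF equal the smaller of two numbers: the number of cells, and the number of users who pool their gains. The multiuser gain found for two cells in [1] therefore cannot be maintained over many cells with bounded groups and polynomially many users, whatever code is used.

We have not optimized the exponent $6$. Over $\mathbb C$, at least one logarithmic factor is necessary. Over $\mathbb R$, we do not know whether $d_1(G,K)$ is bounded. Unequal coarse gains and constant-gap refinements also remain open.

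## Appendix A: Proof of Lemma 1

Condition throughout on the side information and on $Y_1,\dots,Y_{j-1}$. Put $X=Y_{j+1}$ and $Y=Y_j$. Every unit combination of these two coordinates is again a Haar-distributed coordinate orthogonal to the earlier ones. Hence, for $1\le|x|\le2$,
$$h(X)=h(Y)=h_j,\qquad h(X+xY)\le h_j+Cn,\qquad\iota:=I(X;Y)=h_j-h_{j+1}.$$
In particular, $h_j\ge h_{j+1}$.

Let $\alpha$ be the conditional law of $X$ given $Y$, and $\beta$ that of $Y$ given $X$. Following [15], draw $X'\sim\alpha$ and $Y'\sim\beta$, conditionally independent given $(X,Y)$. Then
$$h(X',Y,X,Y')=4h_j-3\iota.$$
Change variables to $X'$, $X'+xY$, $X+xY$ and $X+xY'$. This changes the entropy by at most $Cn$. Each of the last three variables has entropy at most $h_j+Cn$, and together they determine $X'+xY'$. Thus
$$4h_j-3\iota\le3h_j+h(X'\mid X'+xY')+Cn\le5h_j-h(X'+xY')+Cn.$$
So $h(X'+xY')\le h_j+3\iota+Cn$.

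Both $\alpha$ and $\beta$ have mean entropy $h_j-\iota$. It follows that $[x\beta:\alpha]$ and $[\alpha:\beta]$ have means at most $4\iota+Cn$. By (2) and (3),
$$\mathbb E[x\alpha:\alpha]\le8\iota+Cn\qquad(1\le|x|\le2).$$

Now let $|c|\le1$, and let $x$ be uniform on the ball of radius $\frac14$ around $\frac32-\frac c4$. Then $c$ is the sum of the four numbers $x+\frac c2$, $x+\frac c2$, $-x$ and $-x$. Each has density at most $C$ times that of $\mu$. Passing through a sum of four copies of $\alpha$, rules (1)–(3) give
$$[c\alpha:\alpha]\le C\,\mathbb E_{x\sim\mu}[x\alpha:\alpha]+4[\alpha:\alpha].$$
The right side does not depend on $c$, so it bounds $\kappa(\alpha)$. Averaging over $\alpha$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Write $\kappa=\kappa(T)$. For a list $\mathbf A=(A_1,\dots,A_m)$ of possibly dependent vectors, define
$$\|\mathbf A\|=I(\mathbf A;A_1+T_1,\dots,A_m+T_m)=h(A_1+T_1,\dots,A_m+T_m)-mh(T),$$
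where the $T_i$ are fresh independent copies of $T$. Deleting an entry does not increase $\|\mathbf A\|$. Appending $cA_i+c'A_{i'}$, with $i\ne i'$ and $|c|,|c'|\le1$, increases it by at most
$$h(T-cT_i-c'T_{i'})-h(T)\le2\kappa.$$

Let $M=2^a$, fix a rotation $V$, and let $\mathbf X$ be an $M\times M$ array of independent copies of $T$. Then $\|\mathbf X\|\le M^2\kappa$.

Strassen's algorithm [18] computes $M^{-2}V\mathbf X$ from $\mathbf X$ with $O(7^a)$ additions, subtractions and multiplications by scalars. Each scalar is a signed sum of at most $M^2$ entries of $M^{-2}V$, so its modulus is at most $1$. Every sublist of $M^{-2}V\mathbf X$ therefore has $\|\cdot\|\le C7^a\kappa$.

Apply this to the first $j$ rows of the product. Its $M$ columns are independent, and scaling changes entropies by $O_M(n)$. Averaging over $V$ gives
$$\sum_{i\le j}\big(h_i-h(T)\big)\le\xi:=C7^a\kappa/M+O_M(n)\qquad\text{for all }j.$$
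The sum vanishes for $j=M$, and the $h_i$ are nonincreasing. Hence
$$h_{M/4}\le h(T)+4\xi/M,\qquad h_{3M/4+1}\ge h(T)-4\xi/M.$$
Some $j$ in between therefore satisfies
$$h_j-h_{j+1}\le16\xi/M^2\le C(7/8)^a\kappa+O_M(n).$$
If $a$ is a sufficiently large absolute constant, Lemma 1 gives $\kappa(R_{j+1})\le\kappa/2+Cn$. ∎
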